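\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\l{\lambda}
\def\R{\mathbb{R}}
\def\CD{{}^C\!D^\alpha}
\def\RI{{}_tI_T^{1-\alpha}}
\def\cI{\mathcal{I}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}

\title[Transversality at a free terminal time]{Fractional Order Optimal Control:\\
When Does Transversality Hold at a Free Terminal Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study free terminal time problems for the system
$M\dot x+N\,\CD x=f(t,x,u)$, where $0<\a<1$, $M$ and $N$ are square matrices,
the data are $C^1$ and each control is bounded. For a scalar, differentiable state,
Pooseh, Almeida and Torres found a pointwise transversality condition at the
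terminal time. We determine when this condition, written with difference quotients,
is necessary without differentiability. For piecewise continuous controls, it holds
together with the maximum principle in every problem if and only if the pencil
$sM+N$ is regular of index at most one and either $\dim\ker M\le1$ or $\a\ge1/2$.
The criterion is the same for measurable controls, except for one case at $\a=1/2$
that we leave open. The maximum principle alone holds in every problem if and only
if the pencil is regular of index less than $1/(1-\a)$. In index one, a growth
condition of order $p>1$ in the control gives transversality for all
$\a>(p-1)/(2p-1)$, and this bound is also sharp.
\end{abstract}

\maketitle

\section{Introduction}

Integrals of arbitrary order are convolutions with powers. For $\gamma>0$, let
$k_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ if $t>0$, and $k_\gamma(t)=0$ otherwise.
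On an interval $[0,T]$, the left and right Riemann--Liouville integrals and the
Caputo derivative of order $\a\in(0,1)$ are
\begin{align*}
I^\gamma x(t)&=(k_\gamma*x)(t)=\int_0^t k_\gamma(t-s)x(s)\,ds,\\
{}_tI_T^\gamma x(t)&=\int_t^T k_\gamma(s-t)x(s)\,ds,\\
\CD x(t)&=\frac{d}{dt}I^{1-\a}\bigl(x-x(0)\bigr)(t).
\end{align*}
We write $\cI=I^{1-\a}$, and $I^0$ is the identity. One has
$k_\gamma*k_\delta=k_{\gamma+\delta}$, so $\cI$ is injective on $L^1(0,T)$ and has
spectral radius zero. We refer to \cite{SKM} for these operators.

Pooseh, Almeida and Torres \cite{PAT} minimize $\int_0^TL\,dt+\phi(T,x(T))$, with $T$
free, over the scalar system $M\dot x+N\,\CD x=f(t,x,u)$. They assume that $x$ is
differentiable and that $u$ is piecewise continuous and unconstrained. With
$H=L+\l f$, their Theorem~2.1 gives an adjoint equation, the equation $H_u=0$, and
\begin{equation}\label{PAT}
\begin{gathered}
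\bigl[M\l+N\,\RI\l-\phi_x\bigr]_{t=T}=0,\\
\bigl[H-N\l\,\CD x+N\dot x\,\RI\l+\phi_t\bigr]_{t=T}=0.
\end{gathered}
\end{equation}
The second line is the equation that determines $T$. By the first line and the state
equation, it says that
\begin{equation}\label{PAT2}
\bigl[L+\phi_x\dot x+\phi_t\bigr]_{t=T}=0.
\end{equation}

When $M=0$, a bounded control yields in general only an $\a$-H\"older state. Even an
optimal vector state may have no derivative at $T$, whatever the order $\a$
(Example~\ref{ex:one}). We therefore replace $\dot x(T)$ in \eqref{PAT2} by a
difference quotient and ask for which matrices $M,N$ and orders $\a$ the condition is
necessary. The answer involves the normal form of the pencil $sM+N$, which is called
\emph{regular} if $\det(sM+N)$ is not identically zero.

\begin{theorem}[Weierstrass form; see \cite{BIT}]\label{thm:W}
Let $M,N\in\R^{n\times n}$ and let $sM+N$ be regular. There are real invertible
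matrices $P,Q$ such that
\[
PMQ=\diag(\Id,E),\qquad PNQ=\diag(A,\Id),
\]
with $E$ nilpotent. Either block may be absent.
\end{theorem}

The \emph{index} $\kappa$ of the pencil is $0$ if $M$ is invertible. Otherwise it is
the least positive integer with $E^\kappa=0$. We put $d=\dim\ker M$.

Our main result, Theorem~\ref{thm:main}, is summarized in the table below, for $C^1$
data and piecewise continuous controls. ``Yes'' means that the conditions hold at every
minimizer of every problem, with control and terminal constraints allowed. ``No''
means that each triple $(M,N,\a)$ in that row admits a counterexample.

\begin{center}
\begin{tabular}{lcc}
\hline
 & maximum principle & together with \eqref{PAT2}\\
\hline
$\kappa\le1$, $d\le1$ & yes & yes\\
$\kappa=1$, $d\ge2$, $\a\ge1/2$ & yes & yes\\
$\kappa=1$, $d\ge2$, $\a<1/2$ & yes & no\\
$2\le\kappa<1/(1-\a)$ & yes & no\\
$\kappa\ge1/(1-\a)$, or not regular & no & no\\
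\hline
\end{tabular}
\end{center}

All scalar systems with $(M,N)\ne(0,0)$ lie in the first row. So, for $C^1$ data, the
theorem of \cite{PAT} needs no differentiability of the state, while for two states
the third row already occurs. We prove the same table for bounded measurable controls,
except for the last entry of the second row when $\a=1/2$.

Section~\ref{sec:nec} states the problem, reviews earlier work and derives the
necessary conditions (Theorems~\ref{thm:pmp} and~\ref{thm:trans}).
Section~\ref{sec:gen} reaches orders below $1/2$ under an extra assumption
(Theorem~\ref{thm:low}). The classification is given in Section~\ref{sec:sharp}, and
the examples on which it rests are solved in Section~\ref{sec:ex}.

\section{Necessary optimality conditions}\label{sec:nec}

Let $\a\in(0,1)$, $M,N\in\R^{n\times n}$ and $x_0\in\R^n$. Let $U\subset\R^m$ be any
nonempty set and let $S\subset\R^q$ be closed and convex. The functions $L,f$ are $C^1$
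on $[0,\infty)\times\R^n\times\R^m$, and $\phi,g$ are $C^1$ on $(0,\infty)\times\R^n$.
The problem is to
\begin{equation}\label{cost}
\text{minimize}\quad J(x,u,T)=\int_0^TL(t,x(t),u(t))\,dt+\phi(T,x(T))
\end{equation}
over triplets with $T>0$ that satisfy
\begin{gather}
M\dot x(t)+N\,\CD x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\label{dyn}\\
u(t)\in U,\qquad g(T,x(T))\in S.\label{con}
\end{gather}
The state is only required to be continuous, and \eqref{dyn} is understood as
\begin{equation}\label{dynint}
(M+N\cI)(x-x_0)=I^1f(\cdot,x,u).
\end{equation}
The controls range over one of two classes: the bounded measurable functions, or the
piecewise continuous ones (finitely many discontinuities, and finite one-sided limits
everywhere, including at $T$). Statements apply to both classes unless we say otherwise.

A \emph{minimizer} may be local: it need only be compared with triplets whose terminal
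time is close to $T$ and whose state is uniformly close to $x$ on the common interval.
All the end conditions of \cite[Corollary~1]{PAT} have the form \eqref{con}.

For fixed $T$, fractional maximum principles are due to Kamocki \cite{Kam} and, with
general terminal constraints, to Bergounioux and Bourdin \cite{BB}. See \cite{LY,Moon}
for weakly singular Volterra equations and \cite{NT} for incommensurate orders.
Dmitruk and Osmolovskii \cite{DO} treat a variable time interval for Volterra equations
with smooth kernels. Free end times in fractional variational problems are studied in
\cite{Alm,AM}, and the survey \cite{MFN} states a pointwise free-time condition under
regularity assumptions. We know of no earlier result that decides when \eqref{PAT2}
follows from optimality alone.

We now fix the conditions to be discussed. A \emph{multiplier} is a pair
$(\l_0,\mu)\in\R\times\R^q$ such that
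\[
(\l_0,\mu)\ne0,\qquad \l_0\ge0,\qquad
\mu\cdot\bigl(c-g(T,x(T))\bigr)\le0\quad\text{for all }c\in S.
\]
Put $H(t,x,v,\l)=\l_0L(t,x,v)+\l\cdot f(t,x,v)$ and
\[
(\sigma,\nu)=\nabla_{(t,x)}(\l_0\phi+\mu\cdot g)(T,x(T))\in\R\times\R^n.
\]
Square brackets, as in $f[t]$ or $H_x[t]$, denote evaluation along the minimizer.
The \emph{maximum principle} holds if there are a multiplier and a function
$\l\in L^1(0,T;\R^n)$ such that, for almost all $t$,
\begin{gather}
M^\top\l(t)+N^\top\,\RI\l(t)=\nu+\int_t^TH_x[s]\,ds,\label{adj}\\
H[t]=\min_{v\in U}H(t,x(t),v,\l(t)).\label{min}
\end{gather}
Equation \eqref{adj} combines the adjoint equation of \cite{PAT} with the first line of
\eqref{PAT}. The \emph{transversality condition} is
\begin{equation}\label{T}
\lim_{h\downarrow0}\Theta(h)=0,\qquad
\Theta(h)=\sigma+\frac{\l_0}{h}\int_{T-h}^TL[t]\,dt+\nu\cdot\frac{x(T)-x(T-h)}{h}.
\end{equation}
Without terminal constraints, $\mu=0$ and we may take $\l_0=1$. Then \eqref{T} is
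exactly \eqref{PAT2} whenever $u(T-)$ and the left derivative $\dot x(T)$ exist.

\subsection{The maximum principle and an integral condition}

This subsection adapts known tools: needle variations for singular kernels
\cite{BB}, changes of the time variable \cite{DO}, and a multiplier rule based on
Brouwer's theorem \cite{Hal}. We give the details because we need a single multiplier
for all needles and all Lipschitz changes of time.

Assume that the pencil is regular and that
\[
\beta:=1-\kappa(1-\a)>0.
\]
The substitution $x=Q\tilde x$, $\tilde f=Pf$, $\l=P^\top\tilde\l$ preserves the problem
and \eqref{adj}--\eqref{T}. So we take $M,N$ in the form of Theorem~\ref{thm:W}.
We split $x=(y,z)$ accordingly, and mark the two blocks of other vectors by the
superscripts $y$ and $z$. Define $K=\diag(K_1,K_2)$ by
\begin{equation}\label{K}
K_1=\sum_{j=0}^\infty(-A)^jk_{1+j(1-\a)},\qquad
K_2=\sum_{j=0}^{\kappa-1}(-E)^jk_{\a-j(1-\a)}.
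\end{equation}
Telescoping gives $(M+N\cI)K=\Id$ and $(M^\top+N^\top\cI)K^\top=\Id$ for $t>0$.
The operator $M+N\cI$ is injective, because $\Id+A\cI$ is invertible and
\begin{equation}\label{nil}
\sum_{j=0}^{\kappa-1}(-E)^j\cI^{\kappa-1-j}(E+\cI)=\cI^\kappa.
\end{equation}
Hence \eqref{dynint} is equivalent to $x=x_0+K*f(\cdot,x,u)$. Since $K_1$ is an entire
function of $t^{1-\a}$, on bounded intervals we have
\begin{equation}\label{Kbound}
|K(t)|+t|K'(t)|+t^2|K''(t)|\le Ck_\beta(t).
\end{equation}
Here and below, $C$ is a constant that may change from line to line.

For each $c>0$ one has $\sum_{j\ge1}c^jk_{j\beta}\le Ck_\beta$ on $(0,T]$. Iteration
therefore gives the usual singular Gronwall inequality: for nonnegative integrable $w,w_0$,
\begin{equation}\label{gron}
w\le w_0+c\,k_\beta*w\quad\Longrightarrow\quad w\le w_0+C\,k_\beta*w_0.
\end{equation}

Let $(x,u,T)$ be a minimizer. For any $(\l_0,\mu)\in\R^{1+q}$, the same iteration solves
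the linear equation
\begin{equation}\label{adjint}
\l(t)=K(T-t)^\top\nu+\int_t^TK(s-t)^\top H_x[s]\,ds
\end{equation}
uniquely in $L^1$. The solution is continuous on $[0,T)$, satisfies
$|\l(t)|\le Ck_\beta(T-t)$, and solves \eqref{adj}. By Fubini's theorem, for bounded $w$,
\begin{equation}\label{dual}
\nu\cdot(K*w)(T)+\int_0^TH_x[t]\cdot(K*w)(t)\,dt=\int_0^T\l\cdot w\,dt.
\end{equation}

For a Lipschitz function $\eta:[0,T]\to\R$ with $\eta(0)=0$, define
\begin{align}
R_\eta(t)&=\int_0^t\bigl[K(t-s)\dot\eta(s)+K'(t-s)(\eta(t)-\eta(s))\bigr]f[s]\,ds,\label{R}\\
\Lambda(\eta)&=\sigma\eta(T)+\nu\cdot R_\eta(T)
+\int_0^T\bigl(\l_0L[t]\dot\eta+H_t[t]\eta+H_x[t]\cdot R_\eta\bigr)dt.\notag
\end{align}
The function $R_\eta$ is bounded, by \eqref{Kbound}.

\smallskip
\emph{Variations.}
Fix finitely many such functions $\eta_j$. Fix also finitely many pairs $(t_i,v_i)$,
where $v_i\in U$ and $t_i\in(0,T)$ is a Lebesgue point of $(L[\cdot],f[\cdot])$.
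The parameter $e=(\ell,\theta)$ ranges over the cone $\mathcal C$ given by $\ell_i\ge0$,
$\theta_j\in\R$.

For small $e$, let $u^e$ equal $v_i$ on an interval of length $\ell_i$ starting at $t_i$,
and $u$ elsewhere. Intervals with the same $t_i$ are placed one after another.
Their union $Z_e$ stays in a fixed compact subset of $[0,T)$. Put
$\eta=\sum\theta_j\eta_j$ and $\tau(t)=t+\eta(t)$, and consider
\begin{gather*}
x^e(t)=x_0+\int_0^t\mathcal K_\theta(t,s)f(\tau(s),x^e(s),u^e(s))\,ds,\\
\mathcal K_\theta(t,s)=K(\tau(t)-\tau(s))\,\dot\tau(s).
\end{gather*}
This says that $(x^e\circ\tau^{-1},u^e\circ\tau^{-1})$ solves \eqref{dyn} on
$[0,\tau(T)]$. The map $\tau$ is bi-Lipschitz, so the new control is in the same class
as $u$. By \eqref{Kbound}, $\mathcal K_\theta$ and its first two derivatives in $\theta$
are bounded by $Ck_\beta(t-s)$.

Cut $f$ off outside a large compact set. Picard iteration then gives a unique continuous
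$x^e$, and \eqref{gron} gives
\[
|x^e-x^{e'}|\le C\bigl(|\theta-\theta'|+k_\beta*\mathbf 1_{\{u^e\ne u^{e'}\}}\bigr)
\le C|e-e'|^\beta.
\]
So the cutoff is inactive for small $e$. Let $\Phi(e)\in\R^{1+q}$ consist of the cost
and the terminal value of $g$ for the varied triplet. The same estimate shows that
$\Phi$ is continuous near $0$.

\smallskip
\emph{First variation.}
Write $\Delta=x^e-x$ and $\delta f=f(\tau,x^e,u^e)-f[\cdot]$, and define $\delta L$ in
the same way. Since $|\delta f|\le C(|\theta|+|\Delta|+\mathbf 1_{Z_e})$, we have
\begin{equation}\label{small}
|\Delta|+k_\beta*|\Delta|+k_\beta*|\delta f|
\le C\bigl(|\theta|+k_\beta*\mathbf 1_{Z_e}\bigr).
\end{equation}
The right side tends to zero uniformly. At $t=T$ it is $O(|e|)$, because $Z_e$ stays
away from $T$. Expanding $\mathcal K_\theta$ in $\theta$, we obtain
\[
\Delta=K*\delta f+R_\eta+o(|e|)\quad\text{uniformly on }[0,T].
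\]
Together with \eqref{dual}, this gives
\begin{align*}
(\l_0,\mu)&\cdot(\Phi(e)-\Phi(0))\\
&=\sigma\eta(T)+\nu\cdot\Delta(T)+\l_0\int_0^T(\delta L+L[t]\dot\eta)\,dt+o(|e|)\\
&=\Lambda(\eta)+\int_0^T\bigl(\l_0\delta L+\l\cdot\delta f-H_t[t]\eta
-H_x[t]\cdot\Delta\bigr)dt+o(|e|).
\end{align*}
Outside $Z_e$, the last integrand is $o(1)\,k_\beta(T-t)(|\theta|+|\Delta|)$, uniformly
in $t$. By \eqref{small}, that part of the integral is $o(|e|)$. On $Z_e$ we use the
continuity of $\l$ and the Lebesgue property of the $t_i$. The result is
\begin{multline}\label{var}
(\l_0,\mu)\cdot(\Phi(e)-\Phi(0))=\sum_j\theta_j\Lambda(\eta_j)\\
+\sum_i\ell_i\bigl(H(t_i,x(t_i),v_i,\l(t_i))-H[t_i]\bigr)+o(|e|).
\end{multline}
As $(\l_0,\mu)$ was arbitrary, $\Phi$ has a derivative $\Phi'$ at $0$ relative to
$\mathcal C$.

\smallskip
\emph{Separation.}
Put $g_0=g(T,x(T))$. The convex set
\[
\mathcal D=\{\Phi'e+(s,g_0-c):\ e\in\mathcal C,\ s\ge0,\ c\in S\}
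\]
contains $0$. Suppose that $0$ is an interior point. Take a simplex in $\mathcal D$ that
contains a closed ball $\mathcal B$ of radius $2a>0$ about $0$. Choose $(e,s,c)$ for each
vertex and extend affinely, so that $w=\Phi'e(w)+(s(w),g_0-c(w))$ on $\mathcal B$.
For small $\varepsilon>0$, the continuous map
\[
\Xi(w)=\varepsilon^{-1}\bigl(\Phi(\varepsilon e(w))-\Phi(0)\bigr)+(s(w),g_0-c(w))
\]
is within distance $a$ of the identity on $\mathcal B$. Brouwer's theorem, applied to
$w\mapsto w-\Xi(w)-(a,0)$, gives a point with $\Xi(w)=(-a,0)$. The variation
$\varepsilon e(w)$ lowers the cost by at least $\varepsilon a$, and its terminal value is
$(1-\varepsilon)g_0+\varepsilon c(w)\in S$. This contradicts minimality.

Hence some $(\l_0,\mu)$ of norm one is nonnegative on $\mathcal D$. It is a multiplier,
and in \eqref{var} the coefficients of the $\theta_j$ vanish while those of the $\ell_i$
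are nonnegative. For each finite family of variations, the unit multipliers with these
properties thus form a nonempty compact set. These sets have the finite intersection
property, so one multiplier serves all families. We have obtained the following result.

\begin{theorem}\label{thm:pmp}
Let $sM+N$ be regular with $\kappa(1-\a)<1$. Every minimizer of
\eqref{cost}--\eqref{con} has a multiplier for which the solution $\l$ of
\eqref{adjint} satisfies:
\begin{itemize}
\item the \emph{adjoint equation} \eqref{adj};
\item the \emph{minimum condition} \eqref{min};
\item the \emph{integral condition} $\Lambda(\eta)=0$ for every Lipschitz $\eta$ with
$\eta(0)=0$.
\end{itemize}
\end{theorem}

\subsection{The transversality condition}\label{sec:trans}

Now let $\kappa\le1$, so that $z\in\R^d$ and $K_2=k_\a\Id$. Fix a multiplier from
Theorem~\ref{thm:pmp}. We write $r=T-t$. Limits and estimates involving $u(t)$ are
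understood outside a null set. Note that $|\l|+|H_t|+|H_x|\le Cr^{\a-1}$.

We concentrate the integral condition at $T$. This produces $\Theta(h)$ and two memory
terms, which need not be small for an arbitrary control. The minimum condition will
supply the estimates that remove them.

For $0<h<T/2$, let $\eta_h(t)=\max\{0,1-(T-t)/h\}$ and $R_h=R_{\eta_h}$. Then $R_h=0$ on
$[0,T-h]$. The kernel $K_1$ is absolutely continuous with $K_1(0+)=\Id$. Consequently
$\dot y=f^y+K_1'*f^y$ is bounded, $K_1'*f^y$ is continuous, $|R_h^y|\le C$, and
\[
R_h^y(T)=\frac1h\int_{T-h}^Tf^y[t]\,dt+(K_1'*f^y)(T)+o(1)=\frac{y(T)-y(T-h)}h+o(1).
\]
Also $\int_0^TH_t[t]\eta_h\,dt\to0$. So $\Lambda(\eta_h)=0$ becomes
\begin{multline}\label{key}
\Theta(h)=-\int_{T-h}^TH_x[t]\cdot R_h(t)\,dt\\
-\nu^z\cdot\Bigl(R_h^z(T)-\frac{z(T)-z(T-h)}h\Bigr)+o(1).
\end{multline}
We measure regularity at the terminal time by
\[
\Omega(h)=h+\sup_{T-h\le t\le T}\bigl(|x(T)-x(t)|+h|R_h(t)|\bigr).
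\]

\begin{lemma}\label{lem:gain}
Let $0\le\vartheta<1-\a$ and $c\in\R^d$. If $f^z[T-r]-c=O(r^\vartheta)$, then
$\Omega(h)=O(h^{\a+\vartheta})$. The same holds with $o$ in both places.
In particular, $\Omega(h)=O(h^\a)$ always.
\end{lemma}

\begin{proof}
The $y$ block contributes $O(h)$. Let $T-h\le t\le T$. The vectors $z(T)-z(t)$ and
$hR_h^z(t)$ are the integrals of $f^z[s]$ over $(0,T)$ against the kernels
\[
k_\a(T-s)-k_\a(t-s)\quad\text{and}\quad
-h\,\partial_s\bigl[k_\a(t-s)(\eta_h(t)-\eta_h(s))\bigr].
\]
The constant $c$ contributes $(k_{1+\a}(T)-k_{1+\a}(t))c$ and $hk_\a(t)\eta_h(t)c$,
and both are $O(h)$. Each kernel has $L^1$ norm $O(h^\a)$ on $T-s\le2h$, and is bounded
by $Ch(T-s)^{\a-2}$ on $T-s\ge2h$. With $w(r)=|f^z[T-r]-c|$, it follows that
\[
\Omega(h)\le C\Bigl(h+h^\a\operatorname*{ess\,sup}_{r\le2h}w(r)
+h\int_{2h}^Tr^{\a-2}w(r)\,dr\Bigr).
\]
Both claims follow, since $\a+\vartheta<1$.
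\end{proof}

Suppose that $\nu^z=0$, which includes the case $d=0$. The forcing term in
\eqref{adjint} is then bounded, hence so are $\l$ and $H_x$. The integral in \eqref{key}
is $O(\Omega(h))$, and \eqref{T} follows.

From now on, let $\nu^z\ne0$. Let $V$ be the closure of the range of $u$, which is
compact, and set
\begin{equation}\label{F}
F(v)=\nu^z\cdot f^z(T,x(T),v),\qquad F_*=\min_VF,\qquad V_0=\{v\in V:F(v)=F_*\}.
\end{equation}

\begin{lemma}\label{lem:crit}
Condition \eqref{T} holds if
\begin{gather}
\Omega(h)=o(h^{1-\a}),\label{A}\\
F(u(T-r))-F_*=o(r^{1-\a}).\label{B}
\end{gather}
\end{lemma}

\begin{proof}
The integral in \eqref{key} is $O(h^{\a-1}\Omega(h))$, so it tends to zero. By \eqref{R},
\[
R_h^z(T)-\frac{z(T)-z(T-h)}h=h^{\a-2}\int_0^TG(r/h)f^z[T-r]\,dr,
\]
where
\[
G(\xi)=\begin{cases}
(\a-1)k_\a(\xi),&0<\xi<1,\\
k_\a'(\xi)-k_\a(\xi)+k_\a(\xi-1),&\xi>1.
\end{cases}
\]
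Since $G(\xi)=O(\xi^{\a-3})$ at infinity, $\xi^{1-\a}G(\xi)$ is integrable on
$(0,\infty)$.

We have $|\nu^z\cdot f^z[t]-F(u(t))|\le C\Omega(r)$. So \eqref{A} and \eqref{B} give
\[
\nu^z\cdot f^z[T-r]=F_*+r^{1-\a}\varepsilon(r),
\]
with $\varepsilon$ bounded and $\varepsilon(0+)=0$. The constant $F_*$ contributes
\[
F_*\Bigl(k_\a(T)-\frac{k_{1+\a}(T)-k_{1+\a}(T-h)}h\Bigr)\longrightarrow0.
\]
The remainder contributes $\int_0^{T/h}\xi^{1-\a}G(\xi)\varepsilon(h\xi)\,d\xi$, which
tends to zero by dominated convergence.
\end{proof}

It remains to verify \eqref{A} and \eqref{B}. By \eqref{adjint}, $\l^y(t)\to\nu^y$ as
$t\to T$, and $\l^z(t)=k_\a(r)\nu^z+O(r^{2\a-1})$. Decompose
$\l^z=\rho\,\nu^z+\l^\perp$ with $\l^\perp\cdot\nu^z=0$. Then
\[
\frac{\rho(t)}{k_\a(r)}\to1,\qquad \l^\perp(t)=O(r^{2\a-1}),\qquad
\l^\perp\equiv0\ \text{ if }d=1.
\]
Thus $H(t,x(t),v,\l(t))=\rho(t)\,\nu^z\cdot f^z(t,x(t),v)+W(t,v)$, where
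\[
W(t,v)=\bigl(\l_0L+\l^y(t)\cdot f^y+\l^\perp(t)\cdot f^z\bigr)(t,x(t),v).
\]
By continuity, the inequality in \eqref{min} extends to all $v\in V$. Dividing it by
$\rho(t)$, we get, for $t$ near $T$ and every $v_0\in V_0$,
\begin{equation}\label{star}
0\le F(u(t))-F_*\le C\Omega(r)+\frac{W(t,v_0)-W(t,u(t))}{\rho(t)}.
\end{equation}

\smallskip
\emph{The cases $\a>1/2$ and $d=1$.}
Here $\l^\perp\to0$, so $W$ extends continuously to $[0,T]\times V$.
If $\a>1/2$, then \eqref{A} follows from $\Omega(h)=O(h^\a)$.

If $d=1$, then $f^z$ is a scalar, and \eqref{star} gives
\[
|f^z[t]-F_*/\nu^z|\le C\bigl(\Omega(r)+r^{1-\a}\bigr).
\]
Let
\begin{equation}\label{gbar}
\bar\gamma=\sup\{\gamma:\Omega(h)=O(h^\gamma)\}\in[\a,1].
\end{equation}
If $\bar\gamma\le1-\a$, Lemma~\ref{lem:gain} applies with every
$\vartheta\in[0,\bar\gamma)$ and gives $\bar\gamma\ge\a+\bar\gamma$, which is absurd.
Hence $\bar\gamma>1-\a$, and \eqref{A} holds in this case too.

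To prove \eqref{B}, choose $v_0$ to minimize $W(T,\cdot)$ on $V_0$. By \eqref{star},
$F(u(t))\to F_*$, so every cluster point of $u(t)$ as $t\to T$ lies in $V_0$. Therefore
\begin{equation}\label{lex}
\liminf_{t\to T}W(t,u(t))\ge W(T,v_0).
\end{equation}
Inserting \eqref{lex} and \eqref{A} in \eqref{star} yields \eqref{B}.

\smallskip
\emph{The case $\a=1/2$, when $u(T-)$ exists.}
Now $f^z[t]$ has a limit at $T$. The second part of Lemma~\ref{lem:gain}, with
$\vartheta=0$, gives \eqref{A}. The function $\l^\perp$ is bounded, so $W$ is bounded and
uniformly Lipschitz in $v$. Letting $t\to T$ in \eqref{star} shows that $u(T-)\in V_0$.
With $v_0=u(T-)$, the numerator in \eqref{star} tends to zero, and \eqref{B} follows.

\smallskip
This establishes the next theorem.

\begin{theorem}\label{thm:trans}
Let $sM+N$ be regular of index at most one, and let $(x,u,T)$ be a minimizer of
\eqref{cost}--\eqref{con}. Every multiplier given by Theorem~\ref{thm:pmp} satisfies the
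transversality condition \eqref{T} in each of the following cases:
\begin{itemize}
\item $\dim\ker M\le1$ and $0<\a<1$;
\item $\a>1/2$;
\item $\a=1/2$ and $u$ has a left limit at $T$.
\end{itemize}
\end{theorem}

In two basic situations, the terms of \eqref{T} converge separately, even if the control
is only measurable. Together they cover all the systems of \cite{PAT}.

\begin{corollary}\label{cor}
Consider a minimizer and a multiplier given by Theorem~\ref{thm:pmp}.
\begin{enumerate}
\item Let $M$ be invertible. Then $\l(t)$, $H[t]$ and $\CD x(t)$ have limits at $T$, and
\[
M^\top\l(T)=\nu,\qquad H[T]-\l(T)\cdot N\,\CD x(T)+\sigma=0.
\]
\item Let $M=0$, let $N$ be invertible, and let $n=1$ or $\a>1/2$. Then $\l_0L[t]$ has a
limit at $T$, the function $\nu\cdot x$ has a left derivative at $T$, and
\[
\lim_{t\to T}\l_0L[t]+\frac{d}{dt}(\nu\cdot x)(T)+\sigma=0.
\]
\end{enumerate}
\end{corollary}

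\begin{proof}
In the first case $x$ is Lipschitz, so $\CD x=\cI\dot x$ is continuous. Moreover $\l$ is
continuous up to $T$, and so is $\min_{v\in V}H(t,x(t),v,\l(t))$, which equals $H[t]$
almost everywhere. Equation \eqref{adj} gives $M^\top\l(T)=\nu$. Now substitute
$\nu\cdot\dot x=\l(T)\cdot(f[t]-N\,\CD x)$ in \eqref{T}.

In the second case it suffices, by \eqref{T}, to show that $\l_0L[t]$ converges.
If $\nu=0$, then $\l(t)\to0$ by \eqref{adjint}, and \eqref{min} gives
$\l_0L[t]\to\min_V\l_0L(T,x(T),\cdot)$. If $\nu\ne0$, then \eqref{star} and \eqref{A}
give $\limsup W(t,u(t))\le W(T,v_0)$. With \eqref{lex} and $\l^\perp\to0$, this shows
that $\l_0L[t]\to W(T,v_0)$.
\end{proof}

\begin{remark}
For a scalar system with $M=0$ and $\nu\ne0$, the existence of the left derivative
$\dot x(T)$ is thus a consequence of optimality. In \cite{PAT} it is a hypothesis.
\end{remark}

\section{A generalization to lower orders}\label{sec:gen}

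For systems of index one, the restriction on $\a$ can be relaxed when more is known about
the minimizer. We keep the notation of Section~\ref{sec:trans}. The function $F$ in
\eqref{F} is the coefficient of the leading term $k_\a(T-t)$ of the Hamiltonian.

\begin{theorem}\label{thm:low}
Let $sM+N$ be regular of index one. Consider a minimizer and a multiplier given by
Theorem~\ref{thm:pmp}. Then \eqref{T} holds under either of the following assumptions.
\begin{enumerate}
\item There are $v_0\in V$, $c>0$ and $p>1$ such that
\begin{equation}\label{growth}
F(v)\ge F(v_0)+c|v-v_0|^p\quad\text{for all }v\in V,
\end{equation}
and $\a>(p-1)/(2p-1)$.
\item The state $x$ has a finite left derivative at $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $\nu^z\ne0$ and $\a\le1/2$. Then $W(t,\cdot)$ has Lipschitz
constant at most $Cr^{2\a-1}$ on $V$. Put $X(r)=F(u(T-r))-F_*$. From \eqref{star} and
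\eqref{growth} we get $X\le C\Omega(r)+Cr^\a X^{1/p}$. Young's inequality gives
\[
c|u(T-r)-v_0|^p\le X(r)\le C\bigl(\Omega(r)+r^{\gamma_*}\bigr),\qquad
\gamma_*=\frac{\a p}{p-1}.
\]
The assumption on $\a$ means that $\gamma_*>1-\a$.

Suppose that the number $\bar\gamma$ in \eqref{gbar} is at most $1-\a$. For
$0\le\gamma<\bar\gamma$ we then have $u(T-r)-v_0=O(r^{\gamma/p})$, and hence
\[
f^z[T-r]-f^z(T,x(T),v_0)=O(r^{\gamma/p}).
\]
Lemma~\ref{lem:gain} gives $\bar\gamma\ge\a+\bar\gamma/p$, that is,
$\bar\gamma\ge\gamma_*$. This is a contradiction. So $\bar\gamma>1-\a$, both \eqref{A}
and \eqref{B} hold, and Lemma~\ref{lem:crit} applies.

(2) We express $R_h^z$ in terms of $z$ alone. Put $t_0=T-h$ and $c_\a=\sin(\pi\a)/\pi$.
For $t_0<t\le T$, let $\psi(t)=\int_0^{t_0}k_\a(t-s)f^z[s]\,ds$. By \eqref{R},
\[
hR_h^z(t)=\a\bigl(z(t)-z(0)-\psi(t)\bigr)+(t-t_0)\psi'(t).
\]
We use a classical continuation formula for fractional integrals (cf.\ \cite{Gom,SKM}):
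\[
\psi(t)=c_\a\int_0^{t_0}\frac{(t-t_0)^\a}{(t_0-s)^\a(t-s)}\bigl(z(s)-z(0)\bigr)ds.
\]
To check it, insert $z-z(0)=k_\a*f^z$, exchange the integrals, and apply Euler's identity
\[
c_\a\int_0^1\xi^{\a-1}(1-\xi)^{-\a}(1-a\xi)^{-1}d\xi=(1-a)^{-\a},\qquad 0\le a<1.
\]

Extend $z$ by $z(0)$ to negative times. Differentiate the formula for $\psi$, substitute
$s=t_0-(t-t_0)\xi$, and use $c_\a\int_0^\infty\xi^{-\a}(1+\xi)^{-2}d\xi=\a$. This gives
\[
R_h^z(t)=c_\a\int_0^\infty\frac{z(t)-z(t_0-(t-t_0)\xi)}{h(1+\xi)}\,
\frac{d\xi}{\xi^\a(1+\xi)}.
\]
The measure $c_\a\xi^{-\a}(1+\xi)^{-1}d\xi$ has mass one. By assumption,
$|z(T)-z(s)|\le C(T-s)$ for all $s\le T$, so the first fraction is bounded uniformly in
$t$, $h$ and $\xi$. At $t=T$ it tends to $\dot z(T)$ as $h\to0$. Hence $|R_h|\le C$ and
$R_h^z(T)\to\dot z(T)$, and both terms in \eqref{key} tend to zero.
\end{proof}

\begin{remark}
Quadratic growth, $p=2$, gives the range $\a>1/3$. If \eqref{growth} holds with $p=1$,
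as it does for a linear function with a unique minimizer on a polytope, then it holds for
every $p>1$ because $V$ is bounded. In that case all orders are allowed.
\end{remark}

\section{Sharpness of the optimality conditions}\label{sec:sharp}

We can now state the main result. ``Every problem'' means every choice of
$x_0,L,f,\phi,g,U,S$ as in Section~\ref{sec:nec}. When the maximum principle and
\eqref{T} are asserted together, the multiplier is the same.

\begin{theorem}\label{thm:main}
Fix $M,N\in\R^{n\times n}$ and $\a\in(0,1)$, and let the controls be piecewise continuous.
\begin{enumerate}
\item The maximum principle holds at every minimizer of every problem if and only if
$sM+N$ is regular and $\kappa(1-\a)<1$.
\item The maximum principle and \eqref{T} hold at every minimizer of every problem if and
only if $sM+N$ is regular, $\kappa\le1$, and
\[
\dim\ker M\le1\quad\text{or}\quad\a\ge\tfrac12.
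\]
\item The maximum principle and \eqref{T} hold in every problem, at every minimizer whose
state has a finite left derivative at $T$, if and only if $sM+N$ is regular and
$\kappa\le1$.
\end{enumerate}
For bounded measurable controls, statements (1) and (3) hold unchanged, and (2) holds
outside the case $\kappa=1$, $\dim\ker M\ge2$, $\a=1/2$.
\end{theorem}

\begin{proof}
The three conditions are sufficient by Theorems~\ref{thm:pmp}, \ref{thm:trans}
and~\ref{thm:low}. For necessity we use the examples of Section~\ref{sec:ex}. Their
optimal controls are continuous and are globally optimal among bounded measurable
controls, so they serve for both classes.

If the pencil is not regular, or if $\kappa(1-\a)\ge1$, Example~\ref{ex:pmp} has a
minimizer with constant state that violates the maximum principle. If $\kappa\ge2$ and
$\kappa(1-\a)<1$, Example~\ref{ex:two} has a minimizer that is left differentiable at $T$
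and violates \eqref{T}. Finally, let $\kappa=1$, $d\ge2$ and $\a<1/2$. Choose $p$ so large
that $\a\le(p-1)/(2p-1)$. Then the minimizer of Example~\ref{ex:one} violates \eqref{T}.
\end{proof}

\begin{remark}
We do not know whether \eqref{T} can fail when $\kappa=1$, $d\ge2$, $\a=1/2$ and the
optimal control has no left limit at $T$. This case does not arise in the control class
of \cite{PAT}.
\end{remark}

\section{Examples}\label{sec:ex}

In all examples $x_0=0$ and $U=\R$. Regular pencils are taken in the form of
Theorem~\ref{thm:W}, and components of $f$ that are not specified are zero.

\subsection{Failure of the maximum principle}

The first example is modelled on the known failure of the minimum condition for
differential-algebraic systems; see \cite{dPV}.

\begin{example}\label{ex:pmp}
Suppose that the pencil is not regular, or that $\kappa(1-\a)\ge1$. We claim that there
are $b\in\R^n$ and $C_0>0$ such that every solution of \eqref{dyn} with $f=bu$ and
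$T\le2$ satisfies
\begin{equation}\label{inv}
\int_0^Tu^2\,dt\le C_0\int_0^T|x|^2\,dt.
\end{equation}

If the pencil is not regular, there is a nonzero polynomial row vector $w(\zeta)$ with
$w(\zeta)(M+\zeta N)=0$. Choose $b$ so that the polynomial $w(\zeta)b$ is nonzero.
Applying $w(\cI)$ to \eqref{dynint} gives $(w(\cI)b)I^1u=0$. A nonzero polynomial in
$\cI$ is a power of $\cI$ times an invertible operator, so it is injective.
Hence $u=0$ almost everywhere.

If the pencil is regular, put $\gamma=\kappa(1-\a)-1\ge0$. Take $b=(0,b^z)$ with
$E^{\kappa-1}b^z\ne0$. The vectors $E^jb^z$, $0\le j<\kappa$, are independent. So there
is a vector $w$ for which $w\cdot(-E)^jb^z$ is $0$ if $j<\kappa-1$ and $1$ if
$j=\kappa-1$. By \eqref{nil}, $\cI^\kappa(w\cdot z)=I^1u$, that is,
$u=I^\gamma(w\cdot z)$. Since $I^\gamma$ is bounded on $L^2(0,2)$, \eqref{inv} follows.

Now take $L=C_0|x|^2-u^2$, $\phi=(t-1)^2$ and the terminal constraint $T\le2$.
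By \eqref{inv}, $(x,u,T)=(0,0,1)$ is a global minimizer. The constraint is inactive, so
$\mu=0$ and $\l_0>0$. But $H(t,0,v,\l)=-\l_0v^2+(\l\cdot b)v$ has no minimum in $v$.
Thus \eqref{min} fails for every $\l$.
\end{example}

\subsection{Failure of the transversality condition}

The other two examples share one computation. Let $\gamma,\delta>0$ and $p>1$, and
suppose that a component of the state is given by
\begin{equation}\label{z1}
z_1(t)=\int_0^t\chi(t-s,u(s))\,ds,\qquad
\chi(r,v)=k_\gamma(r)\frac{|v|^p}{p}-k_{\gamma+\delta}(r)v.
\end{equation}
For $r>0$, the unique minimizer of $\chi(r,\cdot)$ is
\[
v_*(r)=\Bigl(\frac{\Gamma(\gamma)}{\Gamma(\gamma+\delta)}\,r^\delta\Bigr)^{1/(p-1)}.
\]
Moreover,
\begin{equation}\label{hom}
\chi(hr,h^{\delta/(p-1)}v)=h^{\omega-1}\chi(r,v),\qquad
\omega=\gamma+\frac{\delta p}{p-1}.
\end{equation}
So $\Sigma(T)=\int_0^T\chi(r,v_*(r))\,dr$ is a constant multiple of $T^\omega$. It is the
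least possible value of $z_1(T)$, and it is attained only by $u(t)=v_*(T-t)$.

Take no terminal constraint, and let
\begin{equation}\label{excost}
L=0,\qquad \phi(t,x)=z_1-\Sigma(t)+(t-1)^2.
\end{equation}
The unique global minimizer is $T=1$, $u(t)=v_*(1-t)$. Up to scaling, the only multiplier
is $(\l_0,\mu)=(1,0)$.

We evaluate $\Theta$ along $u(t)=v_*(T-t)$ for any $T>0$. Put
\[
B(\xi)=\chi(\xi,v_*(\xi+1))-\chi(\xi,v_*(\xi))>0.
\]
By \eqref{hom}, $z_1(T-h)=\Sigma(T-h)+h^\omega\int_0^{(T-h)/h}B(\xi)\,d\xi$. Therefore
\begin{equation}\label{defect}
\Theta(h)=2(T-1)-h^{\omega-1}\int_0^{(T-h)/h}B(\xi)\,d\xi+o(1).
\end{equation}
At the minimizer $T=1$, condition \eqref{T} thus fails whenever $\omega\le1$.
If $\omega<1$, then $\Theta(h)\to-\infty$.

For $\omega=1$ the defect is finite. Indeed, $v_*(1)$ is a critical point of
$\chi(1,\cdot)$, so as $\xi\to\infty$,
\[
B(\xi)=\xi^{\omega-1}\bigl[\chi(1,v_*(1+1/\xi))-\chi(1,v_*(1))\bigr]=O(\xi^{\omega-3}).
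\]
Thus $B_0=\int_0^\infty B\,d\xi$ is finite and positive, and $z_1$ has the left
derivative $\Sigma'(T)-B_0$ at $T$. By \eqref{defect}, imposing \eqref{T} would select the
terminal time $1+B_0/2$, although the optimal time is $1$.

One more fact is needed. For $0<a<1$, the derivative of $k_\a*(1-\cdot)^a$ at
$t\in(0,1)$ is
\begin{equation}\label{der}
k_\a(t)-a\int_0^tk_\a(r)(1-t+r)^{a-1}dr.
\end{equation}
As $t\to1$, this has a finite limit if $\a+a>1$, and tends to $-\infty$ otherwise.

\begin{example}\label{ex:one}
Let $\kappa=1$, $d\ge2$ and $p>1$. Consider the cost \eqref{excost} and the system
\[
\CD z_1=\frac{|u|^p}{p}-z_2,\qquad \CD z_2=u.
\]
Then \eqref{z1} holds with $\gamma=\delta=\a$, so $\omega=\a(2p-1)/(p-1)$.
Condition \eqref{T} fails for
\[
\a\le\frac{p-1}{2p-1}.
\]
Here $F(v)-F(0)=|v|^p/p$, so \eqref{growth} holds with $v_0=0$. The bound in
Theorem~\ref{thm:low} is therefore sharp for every $p>1$, and equality cannot be allowed.

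By \eqref{der} with $a=\a/(p-1)$, the optimal $z_2$ has no finite left derivative at $T$
when $p\ge1/(1-\a)$. For such $p$ and $\a\ge1/2$, the differentiability hypothesis of
\cite{PAT} fails, while Theorem~\ref{thm:trans} still gives \eqref{T}.
\end{example}

\begin{example}\label{ex:two}
Let $\kappa\ge2$ and $\kappa(1-\a)<1$, so that $\a>1/2$. Choose a basis of the $z$ block
with $Ee_1=0$ and $Ee_2=e_1$, and take $f^z=-ue_1-\frac12u^2e_2$ with the cost
\eqref{excost}. For $n=2$, the system is
\[
\dot z_2+\CD z_1=-u,\qquad \CD z_2=-\tfrac12u^2.
\]
In any dimension, \eqref{K} gives
\[
z_1=\tfrac12k_{2\a-1}*u^2-k_\a*u,\qquad z_2=-\tfrac12k_\a*u^2,
\]
and the other components of the state vanish. Thus \eqref{z1} holds with $p=2$,
$\gamma=2\a-1$ and $\delta=1-\a$, which gives $\omega=1$ for every such $\a$.

The optimal $z_1$ is left differentiable at $T=1$, as shown above. So is $z_2$, by
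\eqref{der} with $a=2-2\a$. Every term of \eqref{PAT2} is therefore defined, but their sum
is $-B_0<0$.
\end{example}

\end{document}
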